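# Conditions for Estimation of Voltage Sensitivities from Logarithmically Many Phaseless Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regression needs $2n$ smart meter snapshots to estimate the sensitivities of $n$ voltage magnitudes to complex power injections. This paper gives conditions under which $O(\log n)$ snapshots suffice for any fixed accuracy, without phase angles or a network model. Accuracy is the relative mean-square error of the predicted line voltage drops, weighted by admittance. The network may be meshed and unbalanced, and neither sparsity nor low rank is assumed. We require resistive-inductive lines without shunts, at most exponential ill-conditioning, and loading below explicit thresholds that do not depend on $n$. The data are independent snapshots of the linearized power flow at all nodes, with bounded kurtosis, varying power factors, and known injection covariance. At noise-to-signal ratio $\nu\le1$, an online estimator that solves polynomially many semidefinite programs attains error $O(\log n/m+\nu\sqrt{\log n/m})$ from $m$ snapshots. It recovers the phase angle sensitivities to the same accuracy. For $\nu^{-2}\log n\lesssim m\le\nu^2n$, no estimator has a better worst-case rate, even with equally accurate angle measurements at every node. For uncorrelated injections and a slightly lower loading threshold, the covariance need not be known, and $O(\log^3n)$ snapshots suffice.

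**Index Terms**—Voltage sensitivity matrix, power flow Jacobian, smart meters, sample complexity, online learning

## I. Introduction

Voltage sensitivities are the entries of the inverse power flow Jacobian. They tell an operator how voltages will respond to changes in active and reactive power. When the network model is missing, they are estimated by regression [2], [3], which needs at least $2n$ snapshots for $n$ nodes. For a thousand nodes read every 15 minutes, this takes three weeks. The operating point, and possibly the topology, will change in that time.

Talkington, Turizo, Grijalva, Fernandez, and Molzahn [1] studied these sensitivities for smart meter data, which contain no phase angles. They showed that power factors can substitute for angles when the sensitivities are known. They also proposed nuclear-norm programs for estimating the sensitivities from $m\ll2n$ snapshots, related to those of [4]. The accuracy of these programs was examined numerically. This leaves a basic question open: how many phaseless snapshots are needed, and what does the absence of angles cost?

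Related results use more information or more structure. Symmetries of the Jacobian give the angles once its voltage magnitude blocks are known [5]. On radial feeders, topological information reduces the problem to fitting line parameters [6]. With phasor data, exact identification of an arbitrary network takes a number of snapshots linear in $n$ [7], and fewer suffice for sparse networks under conditions on the data [8], [9]. Real Laplacians and elliptic operators can be learned from polylogarithmically many matrix-vector products [10], [11], but there the algorithm chooses its inputs and sees the full response. We know of no earlier sublinear bound for passive, phaseless data on arbitrary unknown topologies.

Our approach rests on passivity. Passivity gives an inequality that bounds the error of a candidate sensitivity matrix and is *linear* in the unknown network parameters. If the power factors of the load fluctuations vary, the coefficients of this inequality can be estimated from voltage magnitudes alone. A multiplicative update over all possible lines then pays only for the logarithm of their number.

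The learning tools are adapted from earlier work. The update and its potential function follow [12], [13]. Multiplicative weights were combined with monotonicity in [14] and with dictionaries of Laplacian edges in [10]. The inner forecasting step is a form of forecast hedging [15], computed by online gradient descent [16].

The contributions are as follows.

1. Under Assumptions 1–3, $O(\log n)$ phaseless snapshots determine both the magnitude and the angle sensitivities to any fixed relative error in the line voltage drops, at any fixed noise level (Theorem 1).
2. For noise level $\nu\le1$ and $\nu^{-2}\log n\lesssim m\le\nu^2n$, the rate is optimal, even among estimators that also measure every angle (Theorem 2).
3. In the same error measure, ridge and nuclear-norm least squares need at least $n^{1-\epsilon}/16$ snapshots to reach error $\epsilon$ on a binary feeder (Proposition 1).

Assumptions 1–3 describe a fully metered, shunt-free, resistive-inductive network below a loading threshold. The snapshots are independent and follow the linearized power flow, with varying power factors and known injection covariance. Section V treats unknown covariance and linearization error.

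## II. Preliminaries

An overline denotes entrywise conjugation, $(\cdot)^H$ the conjugate transpose, and $\|\cdot\|_2$ the Euclidean or spectral norm.

### A. Network Model

A node is one phase of one bus. Nodes $1,\dots,n$, with $n\ge2$, are wye-connected PQ nodes with standard basis vectors $e_i\in\mathbb R^n$. The other nodes are slack nodes with fixed phasors, and for them we put $e_i=0$. At the operating point, node $i$ has voltage $u_i=v_ie^{j\theta_i}$ and injection $s_i=p_i+jq_i$.

A line $\ell$ has at most three conductors and a series admittance matrix $Y_\ell$. There are no shunts. A conductor $c\in\ell$ joins a PQ node $c^+$ to a node $c^-$. Put $b_c=e_{c^+}-e_{c^-}$ and $g_c=\|Y_\ell\|_2$. The admittance matrix and a real reference Laplacian are

$$
Y=\sum_\ell\sum_{c,c'\in\ell}(Y_\ell)_{cc'}\,b_cb_{c'}^T,\qquad L=\sum_cg_c\,b_cb_c^T .
$$

We write $\|f\|_L^2=f^HLf$.

**Assumption 1 (lines).** The matrix $L$ is positive definite with condition number at most $4^n$. There are $\kappa\ge1$ and $\omega\in\mathbb C$ with $|\omega|=1$ such that, for every line $\ell$ and vector $z$,

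$$
\operatorname{Re}(\omega z^HY_\ell z)\ge\kappa^{-1}\|Y_\ell\|_2\|z\|_2^2 .
$$

Every single-phase resistive-inductive line satisfies this with $\omega=e^{j\pi/4}$ and $\kappa=\sqrt2$. For a multi-phase line with symmetric impedance matrix $R+jX$, the Hermitian part of $\omega Y_\ell$ is $Y_\ell^H(R+X)Y_\ell/\sqrt2$. Thus $\kappa$ depends on the line types but not on their lengths or number.

Let $\lambda_i=\sum_{c:\,c^+=i}g_c|u_{c^+}-u_{c^-}|^2$, a measure of the losses next to node $i$.

**Assumption 2 (loading).** All nodes have $0.9\le v_i\le1.1$. With $\rho=0.08/\kappa^2$,

$$
\operatorname{diag}(|s|)\preceq\rho L,\qquad \operatorname{diag}(\lambda)\preceq0.01L .
$$

Since $L^{-1}$ is entrywise nonnegative, these two inequalities hold if $\|L^{-1}|s|\|_\infty\le\rho$ and $\|L^{-1}\lambda\|_\infty\le0.01$. These norms are first-order estimates of the largest per-unit voltage drop caused by the loads and by the losses.

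### B. The Newton-Raphson Model in Complex Form

Define $x=\omega(\Delta p-j\Delta q)$ and $w_i=\Delta v_i/v_i+j\Delta\theta_i$, and let

$$
W=\omega\operatorname{diag}(\bar u)\,Y\operatorname{diag}(u),\qquad D=\bar\omega\operatorname{diag}(s).
$$

Differentiating the power flow equations gives

$$
x=Ww+\bar D\bar w. \tag{1}
$$

Let $S^v_p,S^v_q,S^\theta_p,S^\theta_q$ be the blocks of the inverse Jacobian, and put

$$
T=\bar\omega\operatorname{diag}(v)^{-1}(S^v_p+jS^v_q),\qquad \Theta=j\bar\omega\,(S^\theta_p+jS^\theta_q).
$$

Then $\operatorname{Re}w=\operatorname{Re}(Tx)$ and $\operatorname{Im}w=\operatorname{Im}(\Theta x)$. Estimating $T$ is the same as estimating the wide matrix $\tilde S=[S^v_p\ \ S^v_q]$ of [1].

**Lemma 1.** Under Assumptions 1 and 2, for all $f,f'\in\mathbb C^n$,

$$
\operatorname{Re}f^HWf\ge\frac{0.64}{\kappa}\|f\|_L^2,\qquad |f^HWf'|\le1.44\|f\|_L\|f'\|_L. \tag{2}
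$$

The Jacobian is nonsingular. With $Z=W^{-1}$,

$$
T=Z-\bar TDZ,\qquad \Theta=Z+\bar\Theta DZ. \tag{3}
$$

Moreover,

$$
\|L^{-1/2}DL^{-1/2}\|_2\le\rho,\qquad \rho\,\|L^{1/2}ML^{1/2}\|_2\le\frac1{7\kappa}\quad\text{for }M\in\{T,\Theta\}. \tag{4}
$$

*Proof.* See Appendix A. ∎

### C. Data Input Assumptions

A snapshot is a pair $(x,y)$. Here $x$ is a measured change in injections, and

$$
y=\operatorname{Re}(Tx)+\xi \tag{5}
$$

is the measured relative change in voltage magnitudes, with noise $\xi\in\mathbb R^n$.

Let $\Sigma$ be the $2n\times2n$ second-moment matrix of $(\operatorname{Re}x,\operatorname{Im}x)$. Let $\Gamma=\mathbb E[\Delta p\Delta p^T+\Delta q\Delta q^T]$ and $\Gamma_2=\operatorname{diag}(\Gamma,\Gamma)$. For a complex row vector $f$ and $n\times n$ matrices $A,B$, define

$$
|f|_\Gamma=\|f\Gamma^{1/2}\|_2,\qquad \|A\|_\Gamma=\|\Gamma^{-1/2}A\Gamma^{1/2}\|_2,
$$

$$
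\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A\Gamma B^H),\qquad \|A\|=\|L^{1/2}A\Gamma^{1/2}\|_F .
$$

All three norms are invariant under conjugation. Also $|fB|_\Gamma\le|f|_\Gamma\|B\|_\Gamma$ and $\|AB\|\le\|A\|\|B\|_\Gamma$. Define the convex set

$$
\mathcal B=\Big\{T'\in\mathbb C^{n\times n}:\ \max\big(\|DT'\|_\Gamma,\|\bar DT'\|_\Gamma\big)\le\tfrac1{7\kappa}\Big\}.
$$

**Assumption 3 (data).** The snapshots are independent copies of $(x,y)$, and:

- (a) $\mathbb E[\xi x^T]=0$, and every real linear functional $\phi$ of $(x,\xi)$ satisfies $\mathbb E\phi^4\le K(\mathbb E\phi^2)^2<\infty$;
- (b) $\Sigma\succeq\mu\Gamma_2\succ0$ for some $\mu\in(0,1/2]$;
- (c) $T\in\mathcal B$;
- (d) $\mathbb E\|\xi\|_L^2\le\nu^2\,\mathbb E\|\operatorname{Re}(Tx)\|_L^2$ for some $\nu\in[0,n]$.

The estimator knows $v$, $s$, $\Sigma$, and the constants $\omega,\kappa,\mu,K,\nu$. It does not know the topology, the admittances, $L$, or any angle.

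Condition (b) says that power factors vary. Suppose that different nodes are uncorrelated, and let $\varphi_i$ be the power factor angle of the fluctuation at node $i$. Then the best constant is

$$
\mu=\min_i\min_\varphi\frac{\mathbb E\big[|x_i|^2\sin^2(\varphi_i-\varphi)\big]}{\mathbb E|x_i|^2}.
$$

Condition (c) is a second loading condition. It holds at the no-load linearization, where $D=0$. By (4), it also follows from Assumptions 1 and 2 when $\Gamma$ is proportional to $\operatorname{diag}(|s|)$.

### D. Error Measure

The relative risks of estimates $\hat T$ and $\hat\Theta$ are

$$
\mathcal R_v=\frac{\mathbb E_x\|\operatorname{Re}((\hat T-T)x)\|_L^2}{\mathbb E_x\|\operatorname{Re}(Tx)\|_L^2},\qquad
\mathcal R_\theta=\frac{\mathbb E_x\|\operatorname{Im}((\hat\Theta-\Theta)x)\|_L^2}{\mathbb E_x\|\operatorname{Im}(\Theta x)\|_L^2},
$$

where $x$ is a new injection change. They measure the errors in the predicted magnitude and angle differences across all conductors, weighted by admittance. The zero estimate has risk one. Corollary 3 relates $\mathcal R_v$ to the Frobenius error reported in [1].

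## III. Analysis of Voltage Sensitivities

Assumptions 1–3 are in force in this section.

### A. Varying Power Factors Replace the Angles

Define $\tilde x\in\mathbb C^n$ by $(\operatorname{Re}\tilde x,\operatorname{Im}\tilde x)=\Gamma_2\Sigma^{-1}(\operatorname{Re}x,\operatorname{Im}x)$.

**Lemma 2.** For complex row vectors $f,f'$,

$$
\mu|f|_\Gamma^2\le\mathbb E(\operatorname{Re}fx)^2\le2|f|_\Gamma^2,\qquad \mathbb E(\operatorname{Re}f\tilde x)^2\le|f|_\Gamma^2/\mu, \tag{6}
$$

$$
\mathbb E\big[\operatorname{Re}(fx)\operatorname{Re}(f'\tilde x)\big]=\operatorname{Re}(f'\Gamma f^H). \tag{7}
$$

*Proof.* The two diagonal blocks of $\Sigma$ sum to $\Gamma$, so $\mu\Gamma_2\preceq\Sigma\preceq2\Gamma_2$. In real coordinates, $\tilde x$ has second-moment matrix $\Gamma_2\Sigma^{-1}\Gamma_2\preceq\Gamma_2/\mu$, and its cross moment with $x$ is $\Gamma_2$. Apply these facts to the real vectors $(\operatorname{Re}f,-\operatorname{Im}f)$ and $(\operatorname{Re}f',-\operatorname{Im}f')$. ∎

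By (7), one observation of $\operatorname{Re}(fx)$ gives an unbiased estimate of the inner product of the complex row $f$ with any known row.

### B. A Passivity Inequality

For $T'\in\mathcal B$, define

$$
Z(T')=T'+\overline{T'}\,(I-D\overline{T'})^{-1}DT',
$$

and let $\Theta(T')$ be the solution of $\Theta'=Z(T')+\overline{\Theta'}DZ(T')$. Both maps can be computed without a network model.

**Lemma 3.** These maps are well defined, with $Z(T)=Z$ and $\Theta(T)=\Theta$. For $T'\in\mathcal B$, $F=T'-T$, and $a\in\mathbb R^n$,

$$
|a^TZ(T')|_\Gamma\le\tfrac76|a^TT'|_\Gamma, \tag{8}
$$

$$
\|Z(T')-Z\|\le2\|F\|,\qquad \tfrac14\|F\|\le\|\Theta(T')-\Theta\|\le4\|F\|, \tag{9}
$$

$$
\langle WZ(T')-I,\,F\rangle\ge\frac{\|F\|^2}{20\kappa}. \tag{10}
$$

*Proof.* Write $Z'=Z(T')$. The inverse in its definition exists by a Neumann series, and $DZ'=(I-D\overline{T'})^{-1}DT'$. Hence

$$
Z'=T'+\overline{T'}DZ',\qquad \|DZ'\|_\Gamma\le\frac1{7\kappa-1}\le\frac1{6\kappa}.
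$$

This proves (8). It also shows that the equation for $\Theta'$ is a fixed-point equation for a contraction. By (3), $(I-D\bar T)DZ=DT$, so $Z(T)=Z$ and $\Theta(T)=\Theta$.

Let $E=Z'-Z$. Subtracting the equations for $T'$ and $T$ gives

$$
F=E-\bar FDZ'-\bar TDE .
$$

By (4), $\|\bar TDE\|\le\|E\|/(7\kappa)$. Therefore $\|F\|\le\frac87\|E\|+\frac16\|F\|$, which gives $\|F\|\le\frac{48}{35}\|E\|$. Substituting this back,

$$
\|F-E\|\le\frac{\|F\|}{6\kappa}+\frac{\|E\|}{7\kappa}\le\frac{13}{35\kappa}\|E\| .
$$

The same argument, with the signs changed, applies to $\Theta(T')-\Theta$. So its norm and that of $F$ both lie between $\frac{22}{35}\|E\|$ and $\frac{48}{35}\|E\|$. This proves (9).

Finally, $WZ'-I=WE$. Applying (2) column by column after multiplication by $\Gamma^{1/2}$,

$$
\langle WE,F\rangle\ge\Big(0.64-1.44\cdot\frac{13}{35}\Big)\frac{\|E\|^2}{\kappa}\ge\frac{\|E\|^2}{10\kappa}\ge\frac{\|F\|^2}{20\kappa}. \qquad∎
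$$

### C. A Dictionary of Possible Lines

Let

$$
\mathcal A=\{e_i-e_l:\ 1\le i,l\le n,\ i\ne l\}\cup\{2^{-r}e_i:\ 1\le i\le n,\ -2\le r\le n\}.
$$

Index by $k=1,\dots,N$ all triples $(\zeta_k,a_k,a_k')\in\{\pm1,\pm j\}\times\mathcal A\times\mathcal A$, and put $A_k=\zeta_ka_k(a_k')^T$. Then $|\mathcal A|\le3n^2$ and $N\le36n^4$.

**Lemma 4.** There are weights $\pi_k^\star\ge0$ such that

$$
W=\sum_k\pi_k^\star A_k,\qquad \sum_k\pi_k^\star\big(a_ka_k^T+a_k'(a_k')^T\big)\preceq50L. \tag{11}
$$

*Proof.* See Appendix B. ∎

## IV. Estimation Conditions

Section IV-A defines the estimator. Section IV-B shows that logarithmically many snapshots are sufficient, and Section IV-C shows that they are necessary for noisy data. Throughout, $C$ denotes a positive constant that depends only on $\kappa,\mu,K$ and may change from line to line.

### A. The Estimator

The estimator uses $2m$ snapshots. Let $\operatorname{cl}(z)$ be $z$ clipped to $[-\frac14,\frac14]$. Put

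$$
V=\frac3{\mu^2},\qquad \eta_0=\frac{10^{-5}}{\kappa KV},\qquad \eta=\min\Big\{\eta_0,\ \frac{1+\nu}{\nu}\sqrt{\frac{\log n}m}\Big\},
$$

with $\eta=\eta_0$ if $\nu=0$.

**Initialization.** Split the first $m$ snapshots into blocks of size $\lceil16K\rceil$. Let $\gamma_1,\dots,\gamma_n$ be the columns of $\Gamma^{1/2}$. For each $a\in\mathcal A\cup\{\gamma_1,\dots,\gamma_n\}$, let $d_a^2$ be twice the median of the block averages of $(a^Ty)^2$. Set

$$
\delta_k^2=d_{a_k}^2+d_{a_k'}^2,\qquad h^2=\sum_id_{\gamma_i}^2,\qquad \pi_{k,1}=\frac h{N\delta_k^2},
$$

$$
\mathcal C=\{T'\in\mathcal B:\ |a^TT'|_\Gamma\le d_a/\sqrt\mu\ \text{ for all }a\in\mathcal A\}.
$$

The set $\mathcal C$ is compact and convex, and it contains zero. If some $d_a$ vanishes, the estimator returns zero.

Each remaining snapshot $(x_t,y_t)$, $t=1,\dots,m$, is processed in two steps.

**Forecast.** Put $W_t=\sum_k\pi_{k,t}A_k$ and $\|F\|_t^2=\sum_k\pi_{k,t}|a_k^TF|_\Gamma^2$. Let $T^1$ maximize $\langle I,\cdot\rangle$ over $\mathcal C$. For $l=1,\dots,m^2$, compute

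$$
T^{l+1}=\arg\min_{T'\in\mathcal C}\ \langle W_tZ(T^l)-I,\,T'\rangle+\frac m2\|T'-T^l\|_t^2. \tag{12}
$$

Draw $T_t$ uniformly from $T^1,\dots,T^{m^2}$, and put $Z_t=Z(T_t)$. This step does not use the new snapshot.

**Update.** Form the magnitude residual $r_t=\operatorname{Re}(T_tx_t)-y_t$. For each $k$, set

$$
\alpha_k=\frac{a_k^Tr_t}{\delta_k},\qquad \beta_k=\frac{\operatorname{Re}\big(\zeta_k(a_k')^TZ_t\tilde x_t\big)}{\delta_k},
$$

$$
\psi_k=\operatorname{cl}(\eta\alpha_k\beta_k)-\operatorname{cl}(2KV\eta^2\alpha_k^2),\qquad \pi_{k,t+1}=(1+\psi_k)\,\pi_{k,t}. \tag{13}
$$

**Output.** Return $\hat T=\frac1m\sum_tT_t$ and $\hat\Theta=\Theta(\hat T)$.

The work consists of $O(m^3)$ semidefinite programs of size polynomial in $n$, together with matrix arithmetic.

### B. Sufficient Condition

Write

$$
Q=\|T\|^2,\qquad P_t=\sum_k\pi_{k,t}\delta_k^2,\qquad P^\star=\sum_k\pi_k^\star\delta_k^2 .
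$$

The next three lemmas treat the initialization, the forecast, and the update.

**Lemma 5.** Suppose Assumptions 1–3 hold and $m\ge C\log n$. With probability at least $0.97$, every $d_a$ satisfies $0<\mathbb E(a^Ty)^2\le d_a^2\le3\,\mathbb E(a^Ty)^2$. On this event,

$$
T\in\mathcal C,\qquad P^\star\le300(1+\nu^2)Q,\qquad \frac Q{C\sqrt n}\le h\le C(1+\nu)Q .
$$

*Proof.* See Appendix C. ∎

**Lemma 6.** For every $T''\in\mathcal C$, the iterates (12) satisfy

$$
\frac1{m^2}\sum_{l=1}^{m^2}\langle W_tZ(T^l)-I,\ T^l-T''\rangle\le\frac{2P_t}{\mu m}.
$$

*Proof.* See Appendix D. ∎

**Lemma 7.** Let $\alpha,\beta$ be real random variables that satisfy the fourth-moment bound of Assumption 3(a) and have second moments at most $V$. Define $\psi$ as in (13), with $0<\eta\le1/(2KV)$. Then

$$
\mathbb E\psi\le\eta\,\mathbb E\alpha\beta,\qquad \mathbb E\log(1+\psi)\ge\eta\,\mathbb E\alpha\beta-6KV\eta^2\,\mathbb E\alpha^2 .
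$$

*Proof.* See Appendix E. ∎

**Theorem 1.** Suppose Assumptions 1–3 hold. There is a constant $C$, depending only on $\kappa,\mu,K$, such that for $m\ge C\log n$, with probability at least $0.9$,

$$
\mathcal R_v+\mathcal R_\theta\le C\left(\frac{\log n}m+\nu(1+\nu)\sqrt{\frac{\log n}m}\right). \tag{14}
$$

*Proof.* Condition on the first $m$ snapshots, and suppose that the event of Lemma 5 holds. Define the potential

$$
\Psi_t=\sum_k\delta_k^2\Big(\pi_k^\star\log\frac{\pi_k^\star}{\pi_{k,t}}+\pi_{k,t}\Big),
$$

with $0\log0=0$. The weights remain positive because $\psi_k\ge-\frac12$. Since $z\log z\ge-1/e$, we have $\Psi_t\ge P_t/2$. Lemma 5, $N\le36n^4$, and $\nu\le n$ give

$$
\Psi_1\le P^\star\log(1+NP^\star/h)+h\le C(1+\nu)^2Q\log n. \tag{15}
$$

Fix $t$, and let $\mathbb E'$ denote expectation given the past and $T_t$. Put $F_t=T_t-T$, so that $r_t=\operatorname{Re}(F_tx_t)-\xi_t$. Under $\mathbb E'$, both $\alpha_k$ and $\beta_k$ are linear functionals of $(x_t,\xi_t)$. Since $T_t\in\mathcal C$, (6) and (8) give

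$$
\mathbb E'\alpha_k^2\le\frac4\mu+2\le V,\qquad \mathbb E'\beta_k^2\le\frac{49}{36\mu^2}\le V .
$$

Lemma 7 therefore applies. By (7) and $\mathbb E[\xi x^T]=0$,

$$
\delta_k^2\,\mathbb E'\alpha_k\beta_k=\langle A_kZ_t,F_t\rangle. \tag{16}
$$

By (11), (6), and Assumption 3(d),

$$
\sum_k\pi_k^\star\delta_k^2\,\mathbb E'\alpha_k^2\le50\,\mathbb E'\|r_t\|_L^2\le100\big(\|F_t\|^2+\nu^2Q\big).
$$

Now $\Psi_{t+1}-\Psi_t=\sum_k\delta_k^2\big(\pi_{k,t}\psi_k-\pi_k^\star\log(1+\psi_k)\big)$. Combining these facts,

$$
\mathbb E'\Psi_{t+1}-\Psi_t\le\eta\langle(W_t-W)Z_t,F_t\rangle+600KV\eta^2\big(\|F_t\|^2+\nu^2Q\big). \tag{17}
$$

Split the inner product as

$$
\langle(W_t-W)Z_t,F_t\rangle=\langle W_tZ_t-I,F_t\rangle-\langle WZ_t-I,F_t\rangle .
$$

By Lemma 6 with $T''=T$, the first inner product on the right has mean at most $4\Psi_t/(\mu m)$ over the draw of $T_t$. By (10), the second is at least $\|F_t\|^2/(20\kappa)$. Our choice of $\eta_0$ gives $4\eta\le\mu$ and $600KV\eta\le1/(160\kappa)$. Hence

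$$
\mathbb E\Psi_{t+1}\le\Big(1+\frac1m\Big)\mathbb E\Psi_t-\frac\eta{40\kappa}\mathbb E\|F_t\|^2+600KV\eta^2\nu^2Q. \tag{18}
$$

Divide by $(1+1/m)^t$, which lies in $[1,e]$, and sum over $t=1,\dots,m$. Using $\Psi_{m+1}\ge0$, the bound (15), and convexity of the squared norm, we obtain

$$
\frac{\mathbb E\|\hat T-T\|^2}Q\le\frac1{mQ}\sum_t\mathbb E\|F_t\|^2\le C\Big(\frac{(1+\nu)^2\log n}{\eta m}+\eta\nu^2\Big). \tag{19}
$$

For the chosen $\eta$ and $m\ge\log n$, this is bounded by the right side of (14).

It remains to pass to the risks. By (6), $\mathcal R_v\le2\|\hat T-T\|^2/(\mu Q)$. Since $\hat T\in\mathcal B$, (9) gives $\|\hat\Theta-\Theta\|\le4\|\hat T-T\|$. With $T'=0$, it also gives $\|\Theta\|\ge\|T\|/4$. Thus $\mathcal R_\theta\le C\|\hat T-T\|^2/Q$. Markov's inequality, with failure probability $0.03$, completes the proof. ∎

The constant in Theorem 1 does not depend on the node degrees, the number of cycles, the feeder depth, or the singular values of $\tilde S$.

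### C. Necessary Condition

We now give the estimator more information. It also observes $\Delta\theta$ at every node, with an independent copy of the noise $\xi$.

**Theorem 2.** Let $0<\nu\le1$, let $n$ exceed an absolute constant, and let $\nu^2\log n\le m\le\nu^2n$. Consider any estimator that uses $m$ snapshots of injections, magnitudes, and angles. There is a single-phase instance satisfying Assumptions 1–3, with $\kappa=1$, $\mu=1/2$, and $K=3$, on which

$$
\mathcal R_v\ge3\cdot10^{-5}\,\nu\sqrt{\frac{\log n}m}
$$

with probability at least $1/2$.

*Proof.* Put

$$
z=\sqrt{\frac m{\nu^2\log n}}\ge1,\qquad r=\lceil42z\rceil\le43z,\qquad l=\Big\lfloor\frac n{2r}\Big\rfloor .
$$

For large $n$, we have $l\ge n/(4r)\ge\max\{n^{1/3},(2e)^4\}$.

Form $r$ left groups and $r$ right groups, each of $l$ nodes. Join every left group to every right group by a perfect matching. This gives $(l!)^{r^2}\ge(l/e)^{r^2l}$ different $r$-regular graphs, each with $r^2l$ edges. At most $2^{r^2l}l^{r^2l/2}$ of them share more than half of their edges with a given one. Greedy selection therefore yields a family $\mathcal F$ whose members pairwise share at most half of their edges, with

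$$
\log|\mathcal F|\ge r^2l\log\frac{\sqrt l}{2e}\ge\frac14r^2l\log l\ge\frac{147\,ml}{\nu^2}.
$$

For each graph in $\mathcal F$, place a line of admittance $\bar\omega/r$ on each edge. Also join each of the $n$ nodes to the slack by a line of admittance $\bar\omega$. At the flat no-load operating point, $D=0$, $T=\Theta=L^{-1}$, and $I\preceq L\preceq3I$. Take centered Gaussian injections with $\Sigma=I$, and independent centered Gaussian noise with covariance $(\nu^2/9)I$. Assumptions 1–3 hold, and the quantities known to the estimator are the same across the family.

Distinct members satisfy $2l\le\|L-L'\|_F^2\le4l$. Since $T-T'=L^{-1}(L'-L)(L')^{-1}$,

$$
\frac{2l}{81}\le\|T-T'\|_F^2\le4l .
$$

The Kullback–Leibler divergence between their data distributions is $9m\|T-T'\|_F^2/\nu^2\le36ml/\nu^2$. By Fano's inequality [17], any rule for identifying the member fails, on some member, with probability at least

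$$
1-\frac{36ml/\nu^2+\log2}{\log|\mathcal F|}\ge\frac12 .
$$

Apply this to the rule that selects the member nearest to $\hat T$ in Frobenius norm. When this rule fails, $\|\hat T-T\|_F^2\ge l/162$. In that case,

$$
\mathcal R_v=\frac{\|L^{1/2}(\hat T-T)\|_F^2}{\operatorname{tr}L^{-1}}\ge\frac l{162n}\ge\frac1{648\cdot43z}\ge\frac{3\cdot10^{-5}}z. \qquad∎
$$

**Remark 1.** For $\nu\le1$ and $C\nu^{-2}\log n\le m\le\nu^2n$, Theorems 1 and 2 match. The worst-case risk then has order $\nu\sqrt{\log n/m}$, with or without phase angle measurements.

## V. Applications

### A. Unknown Injection Statistics

**Corollary 1.** Suppose Assumptions 1–3 hold with $\nu\le1$, and that Assumption 3(c) holds with $1/(8\kappa)$ in place of $1/(7\kappa)$. Suppose $\Sigma$ is unknown, but its entries between different nodes vanish. For $m\ge C\log n$, an estimator using $3m$ snapshots achieves, with probability at least $0.9$,

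$$
\mathcal R_v+\mathcal R_\theta\le C\sqrt{\frac{\log^3n}m}.
$$

*Proof.* Use $m$ snapshots to estimate the second moments of $\operatorname{Re}x_i$, $\operatorname{Im}x_i$, and their sum. Take medians of averages over $C\log n$ equal blocks. By the argument of Appendix C and Assumption 3(b), with probability at least $0.97$ this gives

$$
(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma,\qquad \epsilon=C\sqrt{\log n/m}\le0.1 .
$$

Let $\hat\Gamma$ be the sum of the two diagonal blocks of $\hat\Sigma$. Run the estimator with $\hat\Sigma$, $\hat\Gamma$, $\mu/2$, and $\eta=\min\{\eta_0,(m\log n)^{-1/2}\}$.

Here $\Sigma\preceq\Gamma_2$, so (6) holds with $\hat\Gamma$ and $\mu/2$. Assumption 3(c) holds with $\hat\Gamma$ because $\sqrt{1.1/0.9}<8/7$. The only change to the proof is that (7) acquires an error of at most $C\epsilon|f|_{\hat\Gamma}|f'|_{\hat\Gamma}$. Thus (16) has error at most $C\epsilon\delta_k^2$, and (17) gains the term

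$$
C\eta\epsilon(P_t+P^\star)\le C(\Psi_t+Q)/m .
$$

Since $(1+C/m)^m\le e^C$, the bound (19) still holds. Substituting $\eta$ gives the result. ∎

### B. Linearization Error

Data from the nonlinear AC equations can be written as $y=\operatorname{Re}(T^\sharp x)+\xi$ with $\mathbb E[\xi x^T]=0$, where $T^\sharp$ is the population least-squares fit.

**Corollary 2.** Suppose Assumptions 1–3 hold, except that (5) has a matrix $T^\sharp\in\mathcal B$ in place of $T$. Suppose $\|T^\sharp-T\|\le\epsilon\|T\|$ with $\epsilon\le1/(120\kappa)$. Then Theorem 1 holds with $C\epsilon^2$ added to the right side of (14).

*Proof.* For $T'\in\mathcal B$ and $F=T'-T$, inequalities (2), (9), and (10) give

$$
\langle WZ(T')-I,T'-T^\sharp\rangle\ge\frac{\|F\|^2}{20\kappa}-3\epsilon\|F\|\|T\|\ge\frac{\|F\|^2}{40\kappa}-90\kappa\epsilon^2Q .
$$

At $T'=0$, the first inequality gives $\langle I,T^\sharp\rangle\ge Q/(40\kappa)$. The proof of Lemma 5 then applies with other constants and yields $T^\sharp\in\mathcal C$.

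Inequality (17) holds with $T_t-T^\sharp$ in place of $F_t$. Apply Lemma 6 with $T''=T^\sharp$, the display above, and $\|T_t-T^\sharp\|^2\le2\|F_t\|^2+2\epsilon^2Q$. This gives (18) with $80\kappa$ in place of $40\kappa$ and an added term $C\eta\epsilon^2Q$. The rest of the proof is unchanged. ∎

### C. Frobenius Error

**Corollary 3.** Suppose Assumptions 1 and 2 hold and $\Sigma=I$. The estimate $\hat S$ corresponding to $\hat T$ satisfies

$$
\frac{\|\hat S-\tilde S\|_F^2}{\|\tilde S\|_F^2}\le C\chi\,\mathcal R_v,\qquad \chi=\frac{\|L^{-1}\|_2\operatorname{tr}L^{-1}}{\|L^{-1}\|_F^2}.
$$

*Proof.* By (4),

$$
\|\hat T-T\|_F^2\le\|L^{-1}\|_2\,\mathcal R_v\|L^{1/2}T\|_F^2\le C\|L^{-1}\|_2\,\mathcal R_v\operatorname{tr}L^{-1}.
$$

For $f=Wz$, equation (3) gives $Tf=z-\bar TDz$. By (2) and (4),

$$
\operatorname{Re}f^HTf\ge\Big(0.64-\frac{1.44}7\Big)\frac{\|z\|_L^2}\kappa\ge\frac{f^HL^{-1}f}{5\kappa}.
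$$

Hence $\|T\|_F\ge\|L^{-1}\|_F/(5\kappa)$. The bounds on $v_i$ convert $T$ to $\tilde S$. ∎

The factor $\chi$ is at most the effective rank $\operatorname{tr}L^{-1}/\|L^{-1}\|_2$. It is bounded for a path of identical lines and equals one for a flat spectrum.

## VI. Case Study: A Binary Feeder

Let the slack feed the root of a complete binary tree with $n=2^H-1$ nodes, $H\ge2$. Give every line admittance $\bar\omega$. Take the flat no-load operating point and noiseless Gaussian data with $\Sigma=I$. By Theorem 1, $O(\epsilon^{-1}\log n)$ snapshots give $\mathcal R_v\le\epsilon$ with probability at least $0.9$.

**Proposition 1.** On this feeder, every estimate $\hat S$ of rank at most $m$ has

$$
\mathcal R_v\ge1-\frac{\log_2m+3}{\log_2n-1}.
$$

Consequently, least squares with a ridge or nuclear-norm penalty, and no other information, needs $m\ge n^{1-\epsilon}/16$ snapshots to achieve $\mathcal R_v\le\epsilon$.

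*Proof.* We have $L^{-1}=\sum_i\mathbf 1_i\mathbf 1_i^T$, where $\mathbf 1_i$ indicates the subtree rooted at node $i$. The terms at depth $r$ form a matrix of rank $2^r$ whose eigenvalues are at most $n2^{-r}$. The sum of the $m$ largest eigenvalues is subadditive. For $L^{-1}$, this sum is therefore at most

$$
n\sum_{r\ge0}\min\{1,m2^{-r}\}\le n(\log_2m+3).
$$

Also, $\operatorname{tr}L^{-1}=H2^H-n\ge n(\log_2n-1)$. The squared singular values of $L^{1/2}\tilde S$ are the eigenvalues of $L^{-1}$, so the Eckart–Young theorem gives the first claim.

Projecting the rows of an estimate onto the span of the $m$ injection vectors preserves the fit. It strictly lowers either penalty unless the estimate is unchanged. Every minimizer thus has rank at most $m$, and the second claim follows by rearranging. ∎

## VII. Limitations and Future Work

### A. Analytical Results

The risks are averages over lines. Theorem 1 does not guarantee accuracy on every line, nor exact recovery of the topology. Theorem 2 does not settle the optimal rate for noiseless data or for $\nu>1$.

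The threshold $\rho$ corresponds to a voltage drop of 4% for arbitrary single-phase resistive-inductive lines, and 8% for a uniform $R/X$ ratio. It is more restrictive for strongly coupled three-phase lines. Shunts, unmetered nodes, errors in the power readings, and dependence across time are not covered. A strong common fluctuation at a single power factor makes $\mu$ small and weakens the bound.

### B. Computational Results

The constants are large and the semidefinite programs are dense. No numerical experiments were performed. The results establish how the data requirement scales with $n$, and a fast implementation remains to be developed.

## VIII. Conclusion

In [1], known power factors allow injections to be recovered from voltage magnitudes. Learning the sensitivities draws on the opposite property. At fixed power factors, the linearized data reveal only one combination of $S^v_p$ and $S^v_q$, whereas varying power factors expose both.

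Under Assumptions 1–3, this variation and passivity determine all four blocks of the inverse Jacobian, to a fixed relative error in the line voltage drops, from logarithmically many snapshots. In the noisy regime of Remark 1, measuring every phase angle can improve the worst-case risk by at most a constant factor.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

For $f\in\mathbb C^n$, put

$$
z_c(f)=b_c^T\operatorname{diag}(u)f=u_{c^-}\,b_c^Tf+(u_{c^+}-u_{c^-})f_{c^+}. \tag{20}
$$

Then

$$
f^HWf'=\omega\sum_\ell\sum_{c,c'\in\ell}(Y_\ell)_{cc'}\,\overline{z_c(f)}\,z_{c'}(f'). \tag{21}
$$

By Assumption 2 and the triangle inequality, $\big(\sum_cg_c|z_c(f)|^2\big)^{1/2}$ lies between $0.8\|f\|_L$ and $1.2\|f\|_L$. Assumption 1 now gives (2).

The Cauchy–Schwarz inequality gives $|f^HDf'|\le\rho\|f\|_L\|f'\|_L$, which is the first bound in (4). If $x=0$ in (1), then $(0.64/\kappa)\|w\|_L^2\le\rho\|w\|_L^2$, so $w=0$. Thus the Jacobian is nonsingular.

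Substituting (1) into $\operatorname{Re}w=\operatorname{Re}(Tx)$ gives $\operatorname{Re}w=\operatorname{Re}((TW+\bar TD)w)$ for all $w$. Hence $TW+\bar TD=I$. In the same way, $\operatorname{Im}w=\operatorname{Im}(\Theta x)$ gives $\Theta W-\bar\Theta D=I$. These identities are a complex form of the Jacobian symmetries used in [5], and they prove (3).

By (2), $\rho\|L^{1/2}ZL^{1/2}\|_2\le\rho\kappa/0.64=1/(8\kappa)$. For $M\in\{T,\Theta\}$, let $\sigma=\rho\|L^{1/2}ML^{1/2}\|_2$. Equation (3) gives $\sigma\le(1+\sigma)/(8\kappa)$, so $\sigma\le1/(8\kappa-1)\le1/(7\kappa)$. ∎

### B. Proof of Lemma 4

Let $t_c$ be the smallest number in $\{4,2,1,\dots,2^{-n}\}$ that is at least $|u_{c^+}-u_{c^-}|$. Then $t_c^2\le4|u_{c^+}-u_{c^-}|^2+4^{-n}$. By Assumptions 1 and 2,

$$
\sum_cg_ct_c^2\,e_{c^+}e_{c^+}^T\preceq4\operatorname{diag}(\lambda)+4^{-n}\|L\|_2I\preceq1.04L .
$$

By (20), $z_c$ is a combination of the two vectors $b_c$ and $t_ce_{c^+}$ in $\mathcal A$, with coefficients of modulus at most $1.1$. Each line involves at most six such vectors. By (21), its contribution to $W$ is a sum of terms $\sigma\,a(a')^T$ over ordered pairs of them, with $|\sigma|\le1.21\|Y_\ell\|_2$.

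Write each $\sigma$ as a nonnegative combination of $\pm1,\pm j$ with total weight at most $\sqrt2|\sigma|$. This defines $\pi^\star$. Each vector occurs at most twelve times among the pairs of its line. The sum in (11) is therefore at most $12\cdot1.21\sqrt2\,(1+1.04)L\preceq50L$. ∎

### C. Proof of Lemma 5

By Chebyshev's inequality, a block average differs from $\mathbb E(a^Ty)^2$ by more than half of that value with probability at most $1/4$. By Hoeffding's inequality, the median of $B$ blocks does so with probability at most $e^{-B/8}$. A union bound over at most $4n^2$ vectors gives the two-sided bound on $d_a^2$.

By (6), $\mu|a^TT|_\Gamma^2\le\mathbb E(a^Ty)^2\le d_a^2$. The left side is positive by (8) and the invertibility of $Z$. It also follows that $T\in\mathcal C$. Since $\mathbb E\|y\|_L^2\le2(1+\nu^2)Q$, (11) gives $P^\star\le150\,\mathbb E\|y\|_L^2\le300(1+\nu^2)Q$.

Finally, $\mathbb E[y^T\Gamma y]\le h^2\le3\,\mathbb E[y^T\Gamma y]$. For the upper bound on $h$, use $\Gamma\preceq\operatorname{tr}(L^{-1}\Gamma)L$ and

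$$
\operatorname{tr}(L^{-1}\Gamma)=\|L^{-1/2}WZ\Gamma^{1/2}\|_F^2\le1.44^2\|Z\|^2\le9Q .
$$

The last step is (9) with $T'=0$. For the lower bound, (6) and (10) with $T'=0$ give

$$
\mathbb E[y^T\Gamma y]\ge\mu\|\Gamma^{1/2}T\Gamma^{1/2}\|_F^2\ge\frac\mu n\langle I,T\rangle^2\ge\frac{\mu Q^2}{400\kappa^2n}. \qquad∎
$$

### D. Proof of Lemma 6

Let $G^l=W_tZ(T^l)$. By the Cauchy–Schwarz inequality and (8), $|\langle G^l,F\rangle|\le\Lambda\|F\|_t$ for every $F$, where

$$
\Lambda^2=\frac{49}{36\mu}\sum_k\pi_{k,t}\,d_{a_k'}^2 .
$$

The optimality condition for (12) gives

$$
\langle G^l-I,T^{l+1}-T''\rangle\le\frac m2\Big(\|T^l-T''\|_t^2-\|T^{l+1}-T''\|_t^2-\|T^{l+1}-T^l\|_t^2\Big).
$$

Young's inequality gives

$$
\langle G^l-I,T^l-T^{l+1}\rangle\le\frac{\Lambda^2}{2m}+\frac m2\|T^{l+1}-T^l\|_t^2+\langle I,T^{l+1}-T^l\rangle .
$$

Add the two inequalities and sum over $l$. The last terms telescope to a nonpositive number, by the choice of $T^1$. The total is therefore at most $\frac m2(\|T^1-T''\|_t^2+\Lambda^2)$. Since $\|T^1-T''\|_t^2\le\frac4\mu\sum_k\pi_{k,t}d_{a_k}^2$, this is at most $2mP_t/\mu$. Divide by $m^2$. ∎

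### E. Proof of Lemma 7

Put $U=KV\eta^2\,\mathbb E\alpha^2$. The Cauchy–Schwarz inequality and the moment bounds give $\eta^2\mathbb E\alpha^2\beta^2\le U$. Since $|z-\operatorname{cl}(z)|\le z^2$ for all real $z$,

$$
|\mathbb E\operatorname{cl}(\eta\alpha\beta)-\eta\,\mathbb E\alpha\beta|\le U,
$$

$$
2U\ge\mathbb E\operatorname{cl}(2KV\eta^2\alpha^2)\ge2U(1-2K^2V^2\eta^2)\ge U .
$$

Thus $\eta\,\mathbb E\alpha\beta-3U\le\mathbb E\psi\le\eta\,\mathbb E\alpha\beta$. Also, $\psi^2\le2\eta^2\alpha^2\beta^2+KV\eta^2\alpha^2$, so $\mathbb E\psi^2\le3U$. The second claim follows from $\log(1+\psi)\ge\psi-\psi^2$, which holds for $\psi\ge-\frac12$. ∎
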